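\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nc}{nc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Parametric Efficiency, Helly Numbers, and Linear Programming\\ with One Fixed Semialgebraic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
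\maketitle

\begin{abstract}
We ask whether a given solution of a parametric multi-objective linear program is efficient for some parameter value. In two special biobjective cases, this can be answered by linear programming. In general, it leads to the following problem: for a fixed semialgebraic set $W\subseteq\R^d$ defined over $\Q$, decide whether a given linear image of a given polytope meets $W$. We prove that, for every such $W$, this problem is solvable in polynomial time or NP-complete. For closed $W$, the first case holds if $W$ has finite Helly number and the second holds otherwise. The main step is a classification of the closed semialgebraic sets with finite Helly number. They are the finite unions of sets that are solid in their affine hull and locally convex outside codimension two. Such a set need not be a finite union of convex sets. We obtain dichotomies for the efficiency test under every fixed polynomial parameter dependence and for minimizing any fixed continuous semialgebraic function of $d$ linear forms over a polytope. In particular, the efficiency test is NP-complete for two objectives that depend linearly on one parameter.
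\end{abstract}

\section{Introduction}\label{sec1}

This article connects \emph{parametric multi-objective optimization} with the theory of \emph{Helly numbers}. We begin with the optimization problem and then turn to the geometry.

In a parametric multi-objective linear program, the objective matrix depends on parameters. For the single-objective theory, see the survey of Nemesch et al.~\cite{Nemesch}. Benson~\cite{Benson} generates the weakly efficient extreme points of a parametric multi-objective program and solves a nonconvex subproblem for each candidate. Sitarz~\cite{Sitarz} shows that a solution is efficient on an interval if only one cost coefficient varies. Yuden, Nemesch, and Ruzika~\cite{Yuden} formulate the biobjective problem with objectives $c_1x+\lambda d_1x$ and $c_2x+\lambda d_2x$ and solve the cases $d_2=0$ and $d_2=d_1$. They embed the weights of all parameter values in the weight set of one larger problem. Two linear programs then yield the parameter range of a solution. On the negative side, Hlad\'ik~\cite{Hladik} proves that testing efficiency for all realizations of interval data is co-NP-complete, with a number of uncertain coefficients that grows with the input. Boveroux et al.~\cite{Boveroux} study the complexity of linear programs with one parameter in the constraint matrix.

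The embedding of~\cite{Yuden} is available for any parameter dependence. A solution is efficient for some parameter value exactly if its weight set component meets the set of embedded weights. The component is a projection of a polyhedron and may have exponentially many facets. The embedded weights form a fixed semialgebraic set. Deciding how far efficient algorithms reach therefore amounts to classifying \emph{linear programs with one additional constraint $Gx\in W$}, where $W$ is fixed.

Convex sets $W$ and their finite unions can be handled by convex optimization. Pardalos and Vavasis~\cite{PV} and Matsui~\cite{Matsui} prove NP-hardness for minimizing $y_1-y_2^2$ and $y_1y_2$, respectively, where $y=Gx$. Bodirsky, Jonsson, and von Oertzen~\cite{Bodirsky} study a different model, in which a semialgebraic constraint may be imposed arbitrarily often. There, even a two-point set causes hardness. We are not aware of a classification for a single constraint.

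The Helly number of a set $W$ is the number of convex constraints that suffice to certify infeasibility over $W$. It is $d+1$ for $\R^d$ and $2^d$ for $\mathbb Z^d$, by a theorem of Doignon~\cite{Doignon}. Hoffman~\cite{Hoffman}, Averkov and Weismantel~\cite{AW}, and De Loera et al.~\cite{DeLoera} treat mixed-integer sets and other sets with arithmetic structure. Basu and Oertel~\cite{BO} use Helly numbers to obtain centerpoints and cutting plane methods.

Our contribution has three parts.
\begin{enumerate}[label=\roman*.]
\item We characterize the closed semialgebraic sets with finite Helly number by a local condition (Theorem~\ref{thm:helly}). They include sets that are not finite unions of convex sets (Example~\ref{eg1}).
\item For every fixed semialgebraic $W$ defined over $\Q$, we show that linear programming over polytopes with the constraint $Gx\in W$ is polynomial or NP-complete (Theorem~\ref{thm:main}). For closed $W$, the criterion is finiteness of the Helly number. In general, it is applied to the closures of all rational affine sections of $W$.
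\item We deduce dichotomies for objectives of fixed rank (Corollary~\ref{cor:rank}) and for parametric efficiency (Theorem~\ref{thm:eff}). The efficiency test for the general problem of~\cite{Yuden} is NP-complete.
\end{enumerate}

Several known ideas enter the proofs. The hardness gadget follows~\cite{PV,Matsui}, and the algorithm is a centerpoint method in the sense of~\cite{BO}. The main new step is that local convexity outside codimension two bounds the Helly number. For this, we combine rapidly increasing vector sequences, due to P\'or~\cite{Por}, with logarithmic coordinates as in real tropical geometry~\cite{Alessandrini} and the argument behind max--min representations of piecewise linear functions~\cite{Ovchinnikov}.

Section~\ref{sec2} fixes the terminology. Section~\ref{sec3} contains the structural results. Section~\ref{sec4} presents the algorithm, the hardness proof, and the consequences for parametric programs.

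\section{Preliminaries}\label{sec2}

Inequalities, maxima, logarithms, and exponentials of vectors are taken componentwise. Distances refer to the maximum norm, and $\mathbf 1$ is the all-ones vector. Running times refer to the Turing model.

\subsection{Parametric multi-objective programming}

\begin{definition}[\textbf{Parametric Multi-objective Linear Program}]
A \emph{pattern} consists of a nonempty semialgebraic set $\Lambda\subseteq\R^p$ defined over $\Q$ and a $k\times d$ matrix $M(\lambda)$ of polynomials with rational coefficients. An instance consists of a rational polytope $X\subseteq\R^n$, given by inequalities, and a matrix $G\in\Q^{d\times n}$. For $\lambda\in\Lambda$, it defines the problem
\begin{equation*}
\min\ M(\lambda)Gx\qquad\text{s.\,t.}\quad x\in X. \tag{PMOLP}
\end{equation*}
The \emph{(weak) efficiency test} asks whether a given rational point $\bar x\in X$ is (weakly) efficient for some $\lambda\in\Lambda$.
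\end{definition}

The pattern is fixed, whereas $n$ is part of the input. The \emph{weight cones} of the pattern are
\[
K\coloneqq\{M(\lambda)^\top w:\lambda\in\Lambda,\ w>0\},\qquad
K'\coloneqq\{M(\lambda)^\top w:\lambda\in\Lambda,\ w\ge0,\ w\ne0\}.
\]
The \emph{weight set component} of $\bar x$ is the cone
\[
\mathcal N(\bar x)\coloneqq\{u\in\R^d:u^\top G\bar x\le u^\top Gx\text{ for all }x\in X\}.
\]
A solution is efficient exactly if it minimizes a weighted sum with positive weights~\cite{Isermann}. It is weakly efficient exactly if it does so with non-negative weights that are not all zero. Hence, the two tests ask whether $\mathcal N(\bar x)$ meets $K$ or $K'$, respectively.

\begin{definition}[\textbf{Linear Program with a Fixed Constraint}]
Let $W\subseteq\R^d$ be semialgebraic and defined over $\Q$. The input of $\LP(W)$ is a bounded rational polyhedron $Q=\{x\in\R^n:Ax\le b\}$ and a matrix $G\in\Q^{d\times n}$. The question is whether $Z\coloneqq GQ$ meets $W$.
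\end{definition}

\subsection{Semialgebraic sets}

A semialgebraic set has \emph{format} at most $F$ if it is described by at most $F$ real polynomials of degree at most $F$ in at most $F$ variables. A quantity is \emph{controlled} if it is bounded by a function of the formats of the given sets. In particular, the bound does not depend on their coefficients. We use the following standard facts~\cite{BPR,BCR}.
\begin{enumerate}[label=(S\arabic*)]
\item A fixed first-order formula, applied to given sets, defines a set of controlled format. There is a cylindrical decomposition adapted to the given sets with a controlled number of cells. Thus, the number of connected components is controlled.
\item Every semialgebraic set $Y$ is a finite union of analytic manifolds. If $Y\neq\emptyset$, then $\dim(\cl Y\setminus Y)<\dim Y$. We put $\dim\emptyset=-\infty$.
\item (\L ojasiewicz) Let $f,g\ge0$ be continuous semialgebraic functions on a compact set, and let $g$ vanish wherever $f$ does. Then $g\le Cf^\alpha$ for some $C,\alpha>0$.
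\item For a fixed number of variables, bounded degrees, and rational coefficients, quantifier elimination and cylindrical decomposition with sample points take polynomial time. A positive number defined by such a formula of length $\varphi$ is at least $2^{-\mathrm{poly}(\varphi)}$.
\end{enumerate}

\subsection{Helly numbers}

\begin{definition}[\textbf{Helly Number}]
The Helly number $h(W)$ of $W\subseteq\R^d$ is the least $h$ with the following property: if the intersection of finitely many convex sets misses $W$, then so does the intersection of at most $h$ of them. If there is no such $h$, then $h(W)=\infty$.
\end{definition}

Taking affine images and intersecting with convex sets do not increase the Helly number, and $h(W\cup W')\le h(W)+h(W')$. Averkov and Weismantel~\cite{AW} prove that
\begin{equation}\label{eq:aw}
h(W\times\R^e)\le(e+1)\,h(W)\qquad\text{for closed }W.
\end{equation}

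\begin{lemma}[cf.~\cite{BO}]\label{lem:center}
Let $R$ be compact with $\vol R>0$ and $h(R)\le h$. There is a point $z\in R$ such that $\vol(R\cap H)\ge\vol(R)/h$ for every closed halfspace $H\ni z$.
\end{lemma}
\begin{proof}
Consider the closed halfspaces that omit less than a fraction $1/h$ of the volume of $R$. Any $h$ of them have a common point in $R$. By compactness, all of them have a common point $z\in R$. If a halfspace $H\ni z$ violated the claim, then the complement of a slightly larger open halfspace would belong to this family and miss $z$.
\end{proof}

\section{Semialgebraic sets with finite Helly number}\label{sec3}

A closed set $W$ is \emph{locally convex} at a point if its intersection with some open ball around the point is convex. We write $\nc(W)$ for the set of points of $W$ where this fails.

\begin{definition}[\textbf{Generically Convex Set}]
A closed semialgebraic set $W$ is \emph{generically convex} if it is the closure of its interior relative to its affine hull and $\dim\nc(W)\le\dim W-2$.
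\end{definition}

\begin{definition}[\textbf{Concave Arc}]
A closed set $W\subseteq\R^d$ has a \emph{concave arc} if there are a polytope $P$, an affine map $\pi\colon\R^d\to\R^2$, and an analytic function $\psi(s)=s^2+O(s^3)$ on an interval $[-s_0,s_0]$, $s_0>0$, such that
\[
\{(s,\psi(s)):|s|\le s_0\}\ \subseteq\ \pi(W\cap P)\ \subseteq\ \{(s,q):|s|\le s_0,\ q\le\psi(s)\}.
\]
The arc is \emph{algebraic} if $P$ and $\pi$ have real algebraic coefficients.
\end{definition}

The goal of this section is the following classification.

\begin{theorem}\label{thm:helly}
For a closed semialgebraic set $W\subseteq\R^d$, the following statements are equivalent:
\begin{enumerate}[label=\roman*.]
\item $h(W)$ is finite.
\item $W$ has no concave arc.
\item $W$ is a finite union of generically convex sets.
\end{enumerate}
If they hold, then $h(W)$ is bounded by a function of the format of $W$. If they fail and $W$ is defined over $\Q$, then $W$ has an algebraic concave arc.
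\end{theorem}

\subsection{Case I: Sets with a concave arc}

\begin{proposition}\label{prop:arc}
If $W$ has a concave arc, then $h(W)=\infty$.
\end{proposition}
\begin{proof}
Choose $r\ge2$ distinct points $v_1,\dots,v_r$ on the graph of $\psi$, over an interval where $\psi''>0$. Put $C_i\coloneqq P\cap\pi^{-1}(\conv\{v_l:l\ne i\})$. The image of $\bigcap_iC_i$ lies strictly above the graph, so this intersection misses $W$. If $C_i$ is omitted, the intersection contains a preimage of $v_i$ in $W\cap P$. Thus, $h(W)\ge r$.
\end{proof}

\begin{proposition}\label{prop:decomp}
A closed semialgebraic set $W\subseteq\R^d$ has a concave arc or is the union of a controlled number of generically convex sets of controlled format. If $W$ has real algebraic coefficients, the same alternative holds with an algebraic arc.
\end{proposition}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $W^\circ\coloneqq\cl\inte W$. By (S2), the set $W^\circ\cap\cl(W\setminus W^\circ)$ has dimension at most $d-2$. Hence, outside a set of dimension at most $d-2$, every boundary point of $W^\circ$ has a neighborhood in which
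\[
W=W^\circ=\{(s,s',q):q\le\chi(s,s')\}.
\]
Here, $(s,s',q)\in\R\times\R^{d-2}\times\R$ are suitable affine coordinates and $\chi$ is analytic. (For $d=1$, the set $W^\circ$ is locally convex anyway.) If all these functions $\chi$ have negative semidefinite Hessians, then $W^\circ$ is empty or generically convex. Otherwise, we can move the origin and change coordinates so that $\chi(s,0)=s^2+O(s^3)$. For small $s_0$, the polytope $P=\{|s|\le s_0,\ s'=0,\ |q|\le s_0\}$ and the map $\pi=(s,q)$ give a concave arc.

Next, consider the points near which $W$ is a $C^2$ manifold of dimension less than $d$. They form a set of controlled format that is dense in $W\setminus W^\circ$. Suppose the second fundamental form is nonzero at one of them. Then it is nonzero at a point where $W$ is analytic. There, $W$ is a graph $q=\chi(s,s')$ over its tangent space, with $q$ now a vector, and we may assume $\chi_1(s,0)=s^2+O(s^3)$. The same choice of $P$ with $\pi=(s,q_1)$ gives a concave arc.

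Otherwise, each connected component of this set lies in a proper affine subspace $L$. Then $W$ is the union of $W^\circ$ and a controlled number of sections $W\cap L$. We apply the induction hypothesis to these sections. A concave arc of a section is a concave arc of $W$.

If $W$ has real algebraic coefficients, so do the subspaces $L$. All points and directions above are selected by semialgebraic conditions and can then be chosen algebraic.
\end{proof}

\subsection{Case II: Generically convex sets}

We call an open semialgebraic set \emph{admissible} if it is empty or its closure is generically convex. We first collect operations that preserve this property.

\begin{lemma}\label{lem:ops}
Let $O$ be admissible.
\begin{enumerate}[label=\roman*.]
\item The product $O\times\R^e$ and the intersection of $O$ with an open polyhedron are admissible.
\item If $O$ is bounded, then the cone $\{t(1,y):t>0,\ y\in O\}$ and all coordinate projections of $O$ are admissible.
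\end{enumerate}
\end{lemma}
\begin{proof}
For the product and the cone, the points of local nonconvexity lie in the product with, or the cone over, $\nc(\cl O)$, possibly together with the apex. Let $Q$ be an open polyhedron and $B$ an open ball such that $B\cap\cl O$ is convex. Then $B\cap Q\cap\inte\cl O$ is convex and contains $B\cap Q\cap O$ as a dense subset. Therefore, $\nc(\cl(O\cap Q))\subseteq\nc(\cl O)$.

It remains to consider the projection from $\R^{n+1}$ to $\R^n$. Let $Y$ be the projection of $\cl O$, and let $E\coloneqq\nc(\cl O)$, so that $\dim E\le n-1$. Take a cylindrical decomposition adapted to $\cl O$ and $E$. By (S2), outside a set of dimension at most $n-2$, every point of $\partial Y$ has a neighborhood $U$ with the following properties:
\begin{itemize}
\item In $U$, the set $Y$ is one side of an analytic hypersurface.
\item The set $D\coloneqq U\cap\inte Y$ lies in one open cell of the base. In particular, no point of $E$ lies over $D$.
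\item No fiber of $E$ over $U\cap\partial Y$ contains an interval.
\end{itemize}
Over $D$, the set $\cl O$ is a disjoint union of bands $\{f_1(x)\le t\le f_2(x)\}$ with $f_1<f_2$. Fix one band. Local convexity implies that $f_1$ is locally convex and $f_2$ is locally concave.

We may also assume that $f_1$ and $f_2$ extend continuously to $U\cap\partial Y$. Indeed, by (S2) applied to their graphs, their sets of limit values are finite outside a set of dimension at most $n-2$. These sets are also connected, since $D$ is locally connected along the hypersurface and the functions are bounded.

Suppose that $\partial Y$ curves away from $Y$ in some tangent direction at a point $x\in U\cap\partial Y$. Then a short tangent segment with midpoint $x$ lies in $D\cup\{x\}$. The function $f_2-f_1$ is concave on parallel segments inside $D$ and hence, by continuity, on this segment. It is positive at the endpoints, so $f_1(x)<f_2(x)$. Near each point $(x,t)$ with $f_1(x)<t<f_2(x)$, the set $\cl O$ coincides with $Y\times\R$, which is not locally convex there. So $E$ contains an interval over $x$, a contradiction. It follows that $Y$ is locally convex throughout $U$.
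\end{proof}

\begin{lemma}\label{lem:plane}
A compact semialgebraic set $Y\subseteq\R^2$ with finite $\nc(Y)$ is the union of a controlled number of convex sets.
\end{lemma}
\begin{proof}
Take a cylindrical decomposition adapted to $Y$ and $\nc(Y)$. Over an open interval of the base, $Y$ is a disjoint union of sets $\{f_1(x)\le t\le f_2(x)\}$, where $f_1=f_2$ is allowed. By local convexity, $f_1$ is convex and $f_2$ is concave. Over each remaining base point, $Y$ is a union of segments and points.
\end{proof}

In higher dimensions, a generically convex set need not be a finite union of convex sets. The next proposition provides a substitute. It holds in logarithmic coordinates and up to a controlled error, with sums replaced by maxima.

\begin{proposition}\label{prop:log}
For every $F$, there is a constant $c$ with the following property. Let $O\subseteq\R^n_{>0}$, $n\ge2$, be a nonempty admissible cone of format at most $F$, and let $g(\xi)$ be the distance from $\xi\in\R^n$ to $\log O$. Then $\log O$ can be colored with at most $c$ colors such that
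\[
g\Bigl(\max_{1\le j\le n}(\xi^j+t_j\mathbf 1)\Bigr)\le c
\]
for all $\xi^1,\dots,\xi^n\in\log O$ of the same color and all $t_1,\dots,t_n\in\R$.
\end{proposition}
\begin{proof}
The function $g$ is $1$-Lipschitz and invariant under translation by multiples of $\mathbf 1$. Call an affine function $\ell(\xi)=a^\top\xi+b$ \emph{good} if $a^\top\mathbf 1=0$ and $a$ has at most one positive entry. A good function satisfies
\begin{equation}\label{eq:good}
\ell\Bigl(\max_j(\xi^j+t_j\mathbf 1)\Bigr)\le\max_j\ell(\xi^j).
\end{equation}
To see this, compare with the index $j$ that attains the maximum in the coordinate where $a$ is positive. We approximate $g$ by good functions in four steps. All constants $K_i$ and radii $r_i$ below are controlled.

\emph{Step 1: $g$ is nearly affine on large cubes.}
The function $x\mapsto\exp g(\log x)$ is semialgebraic of controlled format. Hence, a nonzero polynomial of controlled degree vanishes on its graph. At each point of the graph, the two largest terms of this polynomial agree in absolute value up to a controlled factor. Take logarithms. If the two terms have different exponents in the last variable, then $g$ is close to an affine function. If not, $\xi$ lies in a slab of controlled width.

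We obtain a controlled number of such slabs and a list $\mathcal L$ of affine functions of controlled length $m$. Their gradients belong to a finite set that depends only on $F$. At every point outside the slabs, $|g-\ell|\le K_0$ for some $\ell\in\mathcal L$. We add the slabs $\{|\ell-\ell'|\le2K_0\}$ for all $\ell,\ell'\in\mathcal L$ with different gradients.

Consider a cube that avoids all slabs. It is covered by the closed sets $\{|g-\ell|\le K_0\}$, and sets belonging to different gradients are disjoint on it. By connectedness, only one gradient $a$ occurs. The range of $g(\xi)-a^\top\xi$ on the cube is an interval covered by $m$ intervals of length $2K_0$. Thus, a single $\ell\in\mathcal L$ satisfies $|g-\ell|\le K_1\coloneqq(2m+1)K_0$ on the entire cube.

\emph{Step 2: this function $\ell$ is good if the cube has a sufficiently large controlled radius $r_1$.}
The invariance of $g$ gives $a^\top\mathbf 1=0$ for large $r_1$. Suppose that $a_1,a_2>0$. Let $\xi^0$ be the center of the cube, put $\tau\coloneqq g(\xi^0)+2K_1+2$, and let $B$ be a bounded open box containing the exponential image of the cube. The set
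\[
\{x\in B:x>0,\ g(\log x)<\tau\}=\{x\in B:e^{-\tau}y<x<e^{\tau}y\text{ for some }y\in O\}
\]
is admissible by Lemma~\ref{lem:ops}. Its closure $Y$ has controlled format and $\dim\nc(Y)\le n-2$. So there is a point $\xi^*$ within distance $1$ of $\xi^0$ such that the plane through $\exp\xi^*$ parallel to the first two axes meets $\nc(Y)$ in a finite set. By Lemma~\ref{lem:plane}, the section of $Y$ by this plane is the union of a controlled number $N_0$ of convex sets.

For $\sigma>0$ and $i=0,\dots,N_0$, put $\zeta^i\coloneqq\xi^*+i\sigma(a_2,-a_1,0,\dots,0)$. We fix $\sigma$ below and take $r_1$ so large that these points lie in the cube. Since $\ell(\zeta^i)=\ell(\xi^*)$, we have $g(\zeta^i)<\tau$ and $\exp\zeta^i\in Y$. For $i\ne l$, let $\mu$ be the logarithm of the midpoint of $\exp\zeta^i$ and $\exp\zeta^l$. It lies in the cube, and its first two coordinates are at least those of $\max(\zeta^i,\zeta^l)$ minus $\log2$. Hence,
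\[
g(\mu)\ge g(\xi^*)-2K_1+\sigma a_1a_2-(a_1+a_2)\log2.
\]
This exceeds $\tau$ for a controlled value of $\sigma$. Then none of the midpoints lies in $Y$. But two of the $N_0+1$ points belong to the same convex subset of $Y$, a contradiction.

\emph{Step 3: comparing two points.}
By a volume count, every cube of a sufficiently large controlled radius $r_2$ contains a cube of radius $r_1$ that avoids all slabs. Since $g$ is Lipschitz, every point of $\R^n$ therefore satisfies $|g-\ell|\le K_2$ for some good $\ell\in\mathcal L$. We say that such an $\ell$ is \emph{active} at the point. We claim that, for all $\xi,\eta\in\R^n$, some good $\ell\in\mathcal L$ satisfies
\begin{equation}\label{eq:two}
\ell(\xi)\le g(\xi)+K_3\quad\text{and}\quad\ell(\eta)\ge g(\eta)-K_3,\qquad K_3\coloneqq4mK_2.
\end{equation}

Walk along the segment from $\xi$ to $\eta$. At the current point, choose the active function whose last active point on the segment is farthest, and jump to that point. The active sets are closed and cover the segment. So we reach $\eta$ without using a function twice. Consecutive functions differ by at most $2K_2$ where we switch. After shifting each by at most $2(m-1)K_2$, they form a continuous piecewise affine function $\tilde g$ on the segment. At both endpoints, it differs from $g$ by at most $2mK_2$.

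It suffices to find a piece whose affine extension is at most $\tilde g$ at $\xi$ and at least $\tilde g$ at $\eta$. Subtract the chord, so that $\tilde g$ vanishes at both endpoints. If the first or the last piece is nondecreasing, it has the required property. Otherwise, $\tilde g$ is negative just after $\xi$ and positive just before $\eta$. Then some increasing piece takes the value zero, and this piece has the property. This proves~\eqref{eq:two}.

\emph{Step 4: the coloring.}
Color $\xi\in\log O$ by the set of good $\ell\in\mathcal L$ with $\ell(\xi)\le K_3$. There are at most $2^m$ colors. Let $\xi^1,\dots,\xi^n$ have the same color, and apply~\eqref{eq:two} to $\xi^1$ and $\eta\coloneqq\max_j(\xi^j+t_j\mathbf 1)$. Since $g(\xi^1)=0$, the resulting function satisfies $\ell(\xi^j)\le K_3$ for all $j$. By~\eqref{eq:good}, $g(\eta)\le\ell(\eta)+K_3\le2K_3$.
\end{proof}

The format does not change under a linear change of coordinates. So we may choose coordinates in which the error $c$ is negligible. The following lemma is a form of a result of P\'or~\cite{Por}. We include a proof.

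\begin{lemma}\label{lem:stretch}
For all $n\ge2$, $N$, and $\rho>1$, there is a number $q$ with the following property. Among $q$ vectors in $\R^n$, any $n$ of which are linearly independent, there are $y^1,\dots,y^N$ that are positive in suitable linear coordinates and satisfy
\[
\frac{y^{i+1}_{j+1}}{y^{i+1}_j}\ \ge\ \rho\,\frac{y^i_{j+1}}{y^i_j}\qquad(1\le i<N,\ 1\le j<n).
\]
\end{lemma}
\begin{proof}
Order the vectors. For $1\le j<n$ and an increasing tuple
\[
(a_1,\dots,a_{j-1},u_1,u_2,u_3,u_4,b_{j+1},\dots,b_{n-1}),
\]
write $[u,v]\coloneqq\det(a_1,\dots,a_{j-1},u,v,b_{j+1},\dots,b_{n-1})$ and consider the inequality
\begin{equation}\label{eq:cross}
\frac{[u_1,u_3]\,[u_2,u_4]}{[u_1,u_2]\,[u_3,u_4]}\ge\rho.
\end{equation}
By Ramsey's theorem, we can pass to an arbitrarily long subsequence in which all increasing $n$-tuples have the same orientation, say positive, and in which, for each $j$, inequality~\eqref{eq:cross} holds always or never.

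We show that it holds always. Fix the outer vectors and take $r$ vectors between them. Modulo the outer vectors, they lie in an open halfplane. So they are positive multiples of $(1,t_1),\dots,(1,t_r)$ with $t_1<\dots<t_r$. For four of these values $\alpha<\beta<\gamma<\delta$, the left side of~\eqref{eq:cross} is
\[
\frac{\gamma-\alpha}{\beta-\alpha}\cdot\frac{\delta-\beta}{\delta-\gamma},
\]
and both factors are at least $1$. Let $t_{i+1}-t_i$ be the smallest gap. Choose $(t_i,t_{i+1},t_{r-1},t_r)$ if $i\le r/2$, and $(t_1,t_2,t_i,t_{i+1})$ otherwise. One factor is then at least $r/2-1$, which exceeds $\rho$ for large $r$.

Now let $a_1,\dots,a_{n-1}$ be the first and $b_1,\dots,b_{n-1}$ the last vectors of the subsequence. Define the $j$-th coordinate of $y$ as $\det(a_1,\dots,a_{j-1},y,b_j,\dots,b_{n-1})$. These $n$ functionals are positive on the remaining vectors. Evaluating them at $a_1,\dots,a_{n-1}$ shows that they are linearly independent. The claim is~\eqref{eq:cross} for $(u_1,u_2,u_3,u_4)=(a_j,y^i,y^{i+1},b_j)$.
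\end{proof}

\begin{proposition}\label{prop:radon}
The Helly number of a generically convex set $W$ is controlled.
\end{proposition}
\begin{proof}
We may assume that $W\subseteq\R^d$ is full-dimensional and $d\ge1$. We show that, for a controlled $q$, every list of $q$ points of $W$ has two disjoint sublists whose convex hulls share a point of $W$.

This implies $h(W)<q$ by Levi's argument~\cite{Levi}. Indeed, let $C_1,\dots,C_r$ with $r\ge q$ be a minimal family whose intersection misses $W$. For each $i$, choose a point of $W$ in all sets other than $C_i$. Every $C_i$ contains one of the two sublists and therefore their common point, a contradiction.

Since $W$ is the closure of its interior, a limit argument allows us to assume that the $q$ points are interior points in general position. Intersect $\inte W$ with a bounded open box containing them, and let $O\subseteq\R^n$, $n=d+1$, be the cone over this set. By Lemma~\ref{lem:ops}, the intersection of $O$ with the positive orthant is admissible in any linear coordinates. Its format is controlled. Let $c$ be an integer that serves in Proposition~\ref{prop:log} for all these intersections, and put $C\coloneqq e^{c+1}$ and $\rho\coloneqq(4nC^2)^2$.

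Apply Lemma~\ref{lem:stretch} with $N=2nc$ to the lifted points, and use its coordinates from now on. Among the resulting vectors, there are $2n$ whose logarithms have the same color. Denote them, in order, by $y^1,\dots,y^{2n}$. Choose $z>0$ with
\[
\frac{z_{j+1}}{z_j}=\left(\frac{y^{2j}_{j+1}}{y^{2j}_j}\cdot\frac{y^{2j+1}_{j+1}}{y^{2j+1}_j}\right)^{1/2}\qquad(1\le j<n).
\]
For $y\in\{y^{2j-1},y^{2j}\}$, the sequence $(y_l/z_l)_l$ increases up to $l=j$ and decreases afterwards, by a factor of at least $\sqrt\rho$ in each step. After scaling $y$, we thus have
\[
y_j=z_j\qquad\text{and}\qquad 0<y_l\le z_l/\sqrt\rho\quad(l\ne j).
\]
In particular, $z$ is the componentwise maximum of the scaled vectors $y^2,y^4,\dots,y^{2n}$. Proposition~\ref{prop:log} yields $u\in O$ with $1/C\le u_l/z_l\le C$ for all $l$.

Divide coordinate $l$ by $z_l$. The scaled vectors with even indices become the columns of a matrix $I+E$ with $\|E\|_\infty\le n/\sqrt\rho=1/(4C^2)$. The solution of $(I+E)\alpha=(u_l/z_l)_l$ satisfies $\|\alpha\|_\infty\le2C$, and hence $\alpha_l\ge1/C-2C/(4C^2)>0$. So $u$ is a positive combination of the vectors with even indices. The same argument applies to the odd indices. The ray through $u$ corresponds to the required point of $W$.
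\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Propositions~\ref{prop:arc} and~\ref{prop:decomp} give the implications from i to ii and from ii to iii. Proposition~\ref{prop:radon} and subadditivity give the implication from iii to i. The number and format of the pieces in Proposition~\ref{prop:decomp} are controlled, which gives the uniform bound. The last statement is part of Proposition~\ref{prop:decomp}.
\end{proof}

\subsection{An illustrative example}

\begin{example}\label{eg1}
Identify $\R^d$ with the monic real polynomials of degree $d\ge2$. Let $W_d$ consist of those that do not have $d$ distinct real roots. This set is the closure of its interior. Outside a set of dimension at most $d-2$, a boundary point $f$ has one double root $a$ and otherwise simple real roots. Near $f$, the set $W_d$ consists of the polynomials $\tilde f$ with $f''(a)\tilde f\ge0$ on a fixed small interval around $a$. This condition is convex. So $W_d$ is generically convex and $h(W_d)<\infty$.

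However, $W_3$ is not a finite union of convex sets. Consider $f_i(t)\coloneqq(t-2i)(t-2i-1)^2$ for $i\in\mathbb N$. By the local description, every convex subset of $W_3$ that contains $f_i$ lies in the halfspace $\{f:f(2i+1)\ge0\}$. This halfspace contains no $f_l$ with $l>i$.

The convex sets that avoid $W_d$ are also described by the theory of common interlacers~\cite{Dedieu,CS}. Theorem~\ref{thm:helly} requires no such algebraic structure.
\end{example}

\section{Algorithms and complexity}\label{sec4}

We call a semialgebraic set $W\subseteq\R^d$ \emph{Helly-finite} if $h(\cl(W\cap L))<\infty$ for every rational affine subspace $L\subseteq\R^d$. A closed set is Helly-finite exactly if $h(W)<\infty$.

\begin{theorem}\label{thm:main}
Let $W\subseteq\R^d$ be a fixed semialgebraic set defined over $\Q$. If $W$ is Helly-finite, then $\LP(W)$ is solvable in polynomial time. Otherwise, $\LP(W)$ is NP-complete.
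\end{theorem}

The two parts are proved in Sections~\ref{sec:alg} and~\ref{sec:hard}.

\subsection{Centerpoint algorithm}\label{sec:alg}

We avoid exact volume computations by using a first-order substitute. For semialgebraic $Y\subseteq[0,1]^e$, we define $s(Y)$ recursively. For $e=0$, it is $1$ if $Y\ne\emptyset$ and $0$ otherwise. For $e\ge1$, let $Y_t$ be the slice with first coordinate $t$, and put
\[
s(Y)\coloneqq\sup\{u\,|I|: I\subseteq[0,1]\text{ is an interval and }s(Y_t)\ge u\text{ for all }t\in I\}.
\]
For fixed $e$, this number is defined by a fixed first-order formula.

\begin{lemma}\label{lem:vol}
For $0<\eta<1$, we have $s(Y)\le\vol Y\le\kappa\,(s(Y)+\eta)$, where $\kappa=(2+m\log(1/\eta))^e$ and $m$ is controlled.
\end{lemma}
\begin{proof}
The lower bound follows from Fubini's theorem. The set $\{t:s(Y_t)\ge u\}$ has at most a controlled number $m$ of components, each of length at most $s(Y)/u$. Integrating over $u\in[\eta,1]$ gives
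\[
\int_0^1\bigl(s(Y_t)+\eta\bigr)\,dt\le2\eta+m\,s(Y)\log(1/\eta).
\]
The upper bound follows by induction on $e$.
\end{proof}

\begin{proposition}\label{prop:alg}
Fix $F$. There is a polynomial-time algorithm that decides whether $Z=GQ$ meets $W$, where $W$ is any Helly-finite set with rational coefficients and format at most $F$, given as part of the input.
\end{proposition}
\begin{proof}
We can optimize linear functions over $Z$ in polynomial time. Thus, we can also compute its affine hull $L$ and separate points of $L\setminus Z$ by facet-defining inequalities~\cite{GLS}. If $Z$ is empty or a point, we answer directly. Otherwise, choose rational coordinates on $L$ such that $Z\subseteq[1/4,3/4]^e$, where $e=\dim Z$. Let $T\coloneqq\cl(W\cap L)$. By Theorem~\ref{thm:helly}, $h(T)$ is at most a constant $h$.

The \emph{slack} of a facet inequality $a^\top z\le b$ with $\|a\|_1=1$ is the function $b-a^\top z$. Vertices and facets of $Z$ have polynomial encoding length. We claim that there is a number $\gamma=2^{-\mathrm{poly}}$ with the following property.
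\begin{quote}
$(*)$ Let $\mathcal F$ be a set of facets of $Z$. If some point of $T\cap Z$ lies on none of them, then some point of $T\cap Z$ has slack at least $5\gamma$ for all of them.
\end{quote}
The given point lies in a simplex $\Delta$ spanned by vertices of $Z$. For any choice of at most $h$ facets in $\mathcal F$, the maximum over $T\cap\Delta$ of their smallest slack is positive. By (S4), it is at least a number $5\gamma=2^{-\mathrm{poly}}$ that depends only on the input length. Since $h(T\cap\Delta)\le h$, property $(*)$ follows.

Put $T_\gamma\coloneqq T+[-\gamma,\gamma]^e$. By~\eqref{eq:aw}, its Helly number is at most $h'\coloneqq(e+1)h$. Let $\eta\coloneqq\gamma^{2e}$. Let $\kappa$ be as in Lemma~\ref{lem:vol} for intersections of $T_\gamma$ with a simplex and a halfspace, and put
\[
N\coloneqq\lceil4\kappa h'e\log(1/\gamma)\rceil+1.
\]
A polytope in $\R^e$ with at most $N+2e$ facets can be triangulated in polynomial time with at most $\nu=\mathrm{poly}(N)$ simplices. The numbers $\kappa$, $N$, and $\nu$ are polynomial in $\log(1/\gamma)$. We may therefore take $\gamma\le1/4$ to be a power of two that is so small that $4\kappa h'\nu\eta\le\gamma^e$.

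For a triangulated polytope $P\subseteq[0,1]^e$ and a closed halfspace $H$, let $S(H)$ be the sum of the numbers $s(T_\gamma\cap\Delta\cap H)$ over the full-dimensional simplices $\Delta$ of $P$. Each summand is rounded down to a power of two, or to zero if it is below $\eta$. With $R\coloneqq T_\gamma\cap P$, Lemma~\ref{lem:vol} gives
\begin{equation}\label{eq:proxy}
S(H)\le\vol(R\cap H)\le2\kappa\bigl(S(H)+\nu\eta\bigr).
\end{equation}
We run Algorithm~\ref{alg1}.

\begin{algorithm}[h]
\caption{Centerpoint algorithm}\label{alg1}
\begin{algorithmic}[1]
\Require A polytope $Z$ and a Helly-finite set $W$, prepared as above.
\Ensure Whether $Z$ meets $W$.
\State $P\gets[0,1]^e$, $\mathcal F\gets\emptyset$
\For{at most $N$ rounds, while $\vol P>0$ and $R=T_\gamma\cap P\ne\emptyset$}
\State Choose $z\in R$ maximizing $\min_{H\ni z}S(H)$ \label{line:center}
\State Round $z$ to a rational point $z'$ within distance $\gamma$
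\State \textbf{if} $z'+[-3\gamma,3\gamma]^e\subseteq Z$ \textbf{then return} yes \label{line:yes}
\State Add to $\mathcal F$ a facet of $Z$ violated by a corner of this cube
\State Intersect $P$ with the halfspace where its slack is at least $4\gamma$
\EndFor
\State \Return whether some facet in $\mathcal F$ meets $W$, decided recursively
\end{algorithmic}
\end{algorithm}

\emph{Correctness.} If the algorithm stops in line~\ref{line:yes}, then $T$ meets the interior of $Z$ in $L$. Hence, so does $W$. Otherwise, the new facet has slack less than $4\gamma$ at $z$. So the cut removes a closed halfspace containing $z$. As long as $\vol R\ge\gamma^e$, Lemma~\ref{lem:center} and~\eqref{eq:proxy} show that the removed volume is at least
\[
\frac{\vol R}{2\kappa h'}-\nu\eta\ \ge\ \frac{\vol R}{4\kappa h'}.
\]
Therefore, $\vol R<\gamma^e$ when the loop ends. If some point of $T\cap Z$ lay on no facet in $\mathcal F$, then $(*)$ would give a point whose entire $\gamma$-neighborhood belongs to $R$. This is impossible. Thus, $W\cap Z$ is contained in the union of the facets in $\mathcal F$.

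\emph{Running time.} Comparing each summand of $S(H)$ with each relevant power of two gives polynomially many conditions of bounded format on the $e+1$ coefficients of $H$. The function $S$ is constant on the cells of a cylindrical decomposition adapted to them. So it has polynomially many values, and its superlevel sets can be computed. By (S4), line~\ref{line:center} takes polynomial time. Encoding lengths do not accumulate between rounds, since all cuts are shifted facets of $Z$. A facet is represented by adding one equation to $Q$. The recursion has depth at most $d$ and polynomial branching.
\end{proof}

\subsection{Hardness}\label{sec:hard}

The problem $\LP(W)$ always belongs to NP. If $Z$ meets $W$, then so does the convex hull of the images of at most $d+1$ vertices of $Q$. This can be verified by (S4). The next proposition therefore completes the proof of Theorem~\ref{thm:main}.

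\begin{proposition}\label{prop:hard}
If $W$ is not Helly-finite, then $\LP(W)$ is NP-hard.
\end{proposition}
\begin{proof}
Choose a rational subspace $L$ such that $T\coloneqq\cl(W\cap L)$ has infinite Helly number, and work in rational coordinates on $L$. By Theorem~\ref{thm:helly}, $T$ has an algebraic concave arc $(P,\pi,\psi)$. We reduce from \textsc{Subset Sum}: given positive integers $a_1,\dots,a_n,\beta$, is there a vector $x\in\{0,1\}^n$ with $a^\top x=\beta$?

\emph{A polygon near the parabola.} Put $\delta\coloneqq16^{-n}/(12\|a\|_1)$. For $x\in[0,1]^n$, let $\sigma_i\coloneqq\sum_{l>i}4^{-l}x_l\in[0,4^{-i}/3]$. Consider the bounded linear system
\begin{gather*}
x\in[0,1]^n,\qquad a^\top x=\beta,\qquad u_i\ge0,\qquad u_i\ge\sigma_i-\tfrac13\,4^{-i}(1-x_i)\quad(1\le i\le n),\\
s=\sigma_0,\qquad\sum_{i=1}^n\bigl(16^{-i}x_i+2\cdot4^{-i}u_i\bigr)-\delta\le q\le1.
\end{gather*}
We have $s^2=\sum_i(16^{-i}x_i^2+2\cdot4^{-i}x_i\sigma_i)$. For a binary solution $x$, we can choose $u_i=x_i\sigma_i$, and then every $q\in[s^2-\delta,1]$ is feasible.

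In general, a convex combination of the two bounds on $u_i$ gives $u_i\ge x_i\sigma_i-\frac134^{-i}x_i(1-x_i)$. Hence,
\[
q+\delta-s^2\ge\tfrac13\sum_{i=1}^n16^{-i}x_i(1-x_i).
\]
If there is no binary solution, then rounding $x$ changes $a^\top x$ by at least $1$. So $x_i(1-x_i)\ge1/(2\|a\|_1)$ for some $i$, and $q\ge s^2+\delta$.

Choose a rational $\theta\in(0,s_0]$ of polynomial length such that $|\psi(\theta s)-\theta^2s^2|\le\theta^2\delta/2$ for $0\le s\le1$. Let $\Pi$ be the set of all points $(\theta s,\theta^2q)$ given by the system. For a yes-instance, $\Pi$ meets the graph of $\psi$. For a no-instance, it lies at least $\theta^2\delta/2$ above the graph.

\emph{Transfer to $W$.} Write $P=\{z:Bz\le c\}$ and fix a rational box $B_0$ with $P$ in its interior. For $\varepsilon>0$, approximate the affine maps $z\mapsto Bz-c$ and $\pi$ within $\varepsilon$ on $B_0$ by rational affine maps $\tilde B$ and $\tilde\pi$. This takes time polynomial in $\log(1/\varepsilon)$. Define
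\[
Z\coloneqq\{z\in B_0:\tilde B(z)\le2\varepsilon\mathbf 1,\ \|\tilde\pi(z)-v\|_\infty\le2\varepsilon\text{ for some }v\in\Pi\}.
\]
This is a linear image of a polytope with a description of polynomial size.

For a yes-instance, some $z\in T\cap P$ has $\pi(z)\in\Pi$. This point is interior to $Z$ in $L$, so $Z$ meets $W$. Conversely, a point of $Z\cap T$ violates the inequalities of $P$ by at most $3\varepsilon$. By (S3) on the fixed compact set $T\cap B_0$, its distance to $T\cap P$ is $O(\varepsilon^\alpha)$ for a fixed $\alpha\in(0,1]$. Then $\Pi$ has distance $O(\varepsilon^\alpha)$ from $\pi(T\cap P)$. Since $\psi$ is Lipschitz, this excludes a no-instance if $\varepsilon=2^{-\mathrm{poly}}$ is small enough.
\end{proof}

\begin{corollary}\label{cor:rank}
Let $f\colon\R^d\to\R$ be a fixed continuous semialgebraic function defined over $\Q$. Consider the problem of deciding, for a rational polytope $Q$, a rational matrix $G$, and $t\in\Q$, whether $\min_{x\in Q}f(Gx)\le t$. It is solvable in polynomial time if $h(\{f\le t\})<\infty$ for all $t\in\Q$. Otherwise, it is NP-complete.
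\end{corollary}
\begin{proof}
The sublevel sets are closed and have bounded format. Apply Proposition~\ref{prop:alg} to all of them, or Proposition~\ref{prop:hard} to one with infinite Helly number. Membership in NP follows as above.
\end{proof}

\subsection{The efficiency test}

If $0\in K$, then the efficiency test always has the answer yes. The same holds for the weak efficiency test if $0\in K'$. The following theorem covers all remaining patterns.

\begin{theorem}\label{thm:eff}
Fix a pattern with $0\notin K$. Its efficiency test is solvable in polynomial time if $K$ is Helly-finite and is NP-complete otherwise. The same statement holds for the weak efficiency test with $K'$ in place of $K$.
\end{theorem}
\begin{proof}
We show that the test and $\LP(K)$ reduce to each other. The proof for $K'$ is identical. Note that $K$ is invariant under positive scaling.

Let $X=\{x:Ax\le b\}$. By duality, $u\in\mathcal N(\bar x)$ exactly if $A^\top\mu=-G^\top u$ for some $\mu\ge0$ supported on the constraints that are tight at $\bar x$. We may require $u\in[-1,1]^d$. Passing to a basic solution, we may also bound $\mu$ by a number of polynomial length. This gives an instance of $\LP(K)$.

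Conversely, let $Z=GQ$ with $Q=\{x:Ax\le b\}$. Emptiness can be checked directly, so assume $Q\ne\emptyset$. Define
\[
X\coloneqq\{(v,\mu):A^\top\mu=-G^\top v,\ b^\top\mu\le0,\ 0\le\mu\le\mathbf 1,\ v\in[-1,1]^d\}.
\]
Let the cost matrix select $v$, and put $\bar x=0$. By duality, the vectors $v$ occurring in $X$ generate the cone $\{v:v^\top z\ge0\text{ for all }z\in Z\}$. Hence, $\mathcal N(\bar x)$ is the cone generated by $Z$. Since $0\notin K$, it meets $K$ exactly if $Z$ does.
\end{proof}

\begin{example}\label{eg2}
Let $\Lambda=[0,\infty)$. Both special cases of~\cite{Yuden} have the convex weight cone $\{u\in\R^3:u_1,u_2>0,\ u_3\ge0\}$. So their efficiency tests are polynomial.

For the general objectives $(c_1x+\lambda d_1x,\ c_2x+\lambda d_2x)$, the cone $K$ consists of the vectors $(w_1,w_2,\lambda w_1,\lambda w_2)$ and lies on the quadric $u_1u_4=u_2u_3$. Its section with $u_1=1$ and $u_2=u_3=1+s$ is the parabola $u_4=(1+s)^2$, for $s$ near $0$. This is a concave arc, so the efficiency test is NP-complete.

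Three cost vectors already suffice. For $(c_1x+\lambda c_2x,\ c_2x+\lambda c_3x)$, we obtain $\cl K=\{u\ge0:4u_1u_3\le u_2^2\}$. With $u_1=1$ and $u_2=2+2s$, this becomes $0\le u_3\le(1+s)^2$. So this efficiency test is NP-complete as well.
\end{example}

For linear dependence on bounded parameters, the criterion takes a particularly simple form.

\begin{corollary}\label{cor:linear}
Let $M$ be affine in $\lambda$, let $\Lambda$ be a rational polytope, and suppose $0\notin K'$. The weak efficiency test is solvable in polynomial time if $K'\cup\{0\}$ is a finite union of polyhedra. Otherwise, it is NP-complete.
\end{corollary}
\begin{proof}
The set $W\coloneqq K'\cup\{0\}$ is the cone over a compact set that avoids $0$, so $W=\cl K'$. If $W$ is a finite union of polyhedra, then $K'$ is Helly-finite.

Conversely, suppose $h(W)<\infty$, and work in the linear hull of $W$. The set $W$ is the image of $D\coloneqq\R^k_{\ge0}\times\Lambda$ under the map $\Phi(w,\lambda)\coloneqq M(\lambda)^\top w$. The preimage of a proper affine subspace is nowhere dense in $D$. Hence, $W$ is covered by the full-dimensional pieces in Theorem~\ref{thm:helly}, and $W=\cl\inte W$. By the first part of the proof of Proposition~\ref{prop:decomp}, $W$ is generically convex.

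Let $u$ be a boundary point at which $W$ is locally convex. Some nonzero linear function $\ell$ has a local maximum on $W$ at $u$. A preimage of $u$ lies in the relative interior of a face $D'$ of $D$. The function $\ell\circ\Phi$ is affine in $w$ and in $\lambda$ separately. A function of this kind with a local maximum in the relative interior of $D'$ is constant on $D'$. Thus, $\Phi(D')$ lies in a hyperplane.

Since $D$ has finitely many faces, $\partial W$ is covered by finitely many hyperplanes and a set of codimension at least two. The latter cannot disconnect a chamber of the hyperplane arrangement. Therefore, $W$ is a union of closed chambers.
\end{proof}

\section{Conclusion}\label{sec5}

Linear programming over polytopes with one fixed semialgebraic constraint defined over $\Q$ is polynomial or NP-complete, and Helly numbers determine which case occurs. For closed sets, the only obstruction is a concave arc. This classifies the efficiency test for every fixed pattern. It also shows that, unless $\mathrm P=\mathrm{NP}$, the polynomial-time computation of parameter ranges in~\cite{Yuden} cannot be extended to an efficiency test for general parametric biobjective linear programs.

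Two questions remain. Our bound on the Helly number uses Ramsey's theorem, and we do not know its true growth in terms of the format. For sets that are not closed, the criterion ranges over all rational affine subspaces, and we do not know whether it is decidable.

\end{document}
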